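# Opportunistic Data Offloading with Deadlines: A Counterexample and a Short Proof of a Corrected Factor-2 Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gao et al. study the assignment of indivisible data items with deadlines to unreliable WiFi access points of limited capacity. Their main theorem asserts that a greedy algorithm, FDO, has approximation ratio below 2. That theorem cannot be proved as stated: we show that the ratio of FDO is unbounded. We prove the same guarantee, for the same problem and within the same time bound, for a different deterministic algorithm. It is a two-pass version of a known greedy method, and its short analysis is self-contained. Their online and heterogeneous-cost theorems also fail. No deterministic online algorithm stays strictly below ratio 2 on every outcome, although exact knapsack solutions attain ratio 2. For heterogeneous WiFi costs below the cellular cost, we restore a ratio below 2 with a slower polynomial-time algorithm.

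**Index Terms**—mobile data offloading, deadline constraints, knapsack, approximation algorithms.

## 1 Introduction

A mobile user can save money by uploading data over WiFi instead of the cellular network. However, an access point may be unavailable, it can carry only so much during a visit, and the data may expire before the user reaches it. Assigning an item to several access points improves its chances, but takes capacity from other items.

Gao, Xiao, Wu, Han, Huang and Zhao [1] model this trade-off for $n$ items and $m$ offloading opportunities. Their main result [1, Theorem 3] states that the optimum is less than twice the utility obtained by their $O(m^2n^2)$-time algorithm FDO. This statement is false, so some part of it has to change. We change only the algorithm. Our contributions are as follows.

- We give instances on which the ratio of FDO exceeds $m/2$ (Theorem 1).
- We prove that two greedy passes, followed by a choice between two candidates at each opportunity, obtain at least $145/289>1/2$ of the optimum on every instance. The algorithm is deterministic and takes $O(mn(m+n))$ time (Theorem 2). The only subroutine is a single-knapsack approximation, whose proof we include.
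- We refute the online claim [1, Theorem 4]. With unrestricted computation, the best deterministic ratio over all outcomes is exactly 2, and the inequality cannot be made strict (Theorem 3).
- We refute the heterogeneous-cost claim [1, Theorem 5]. When WiFi is cheaper than cellular transmission, as in [1], we obtain ratio $2-1/(mn)$ in $O(m^3n^4)$ time (Theorem 4).

The two-pass algorithm specializes TabularGreedy [2], and its analysis uses an idea of Badanidiyuru and Vondrák [3]. General submodular methods reach better constants [2], [4], [5]. Our aim is to reach the strict bound claimed in [1] by as short an argument as we can.

Section 2 gives the model. Section 3 contains the counterexample and the entire proof of the corrected theorem. Sections 4 and 5 treat the two variants, Section 6 compares the proof with earlier ones, and Section 7 concludes.

## 2 Model and Problem Formulation

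### 2.1 Offloading Model

We use the model of [1]. Item $d_i=\langle s_i,t_i\rangle$ has size $s_i>0$ and deadline $t_i$, where $t_1\le\dots\le t_n$. Opportunity $w_j=\langle\tau_j,p_j,q_j\rangle$ occurs at time $\tau_j$ and has capacity $q_j>0$, where $\tau_1<\dots<\tau_m$. It is available with probability $p_j\in(0,1]$, independently of the others. Running times count arithmetic operations.

### 2.2 Problem Formulation

***Definition 1.*** [*Load and Solution*] A *load* for $w_j$ is a vector $a\in\{0,1\}^n$ such that $\sum_i s_ia_i\le q_j$, and $a_i=0$ whenever $t_i<\tau_j$. We identify it with its set of items. A *solution* is an $n\times m$ matrix $x$ in which each column $x_j$ is a load for $w_j$. An item may belong to several loads.

***Definition 2.*** [*Offloading Utility*] For any $x\in[0,1]^{n\times m}$, let

$$\rho_i(x)=1-\prod_{j=1}^m(1-p_jx_{ij}),\qquad \mathcal U(x)=\sum_{i=1}^n s_i\rho_i(x).$$

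For a solution $x$, the value $\rho_i(x)$ is the probability that $d_i$ is offloaded. Problem (P2) of [1] asks for a solution of maximum utility. We denote this maximum by $\mathrm{OPT}$.

## 3 Offline Data Offloading

### 3.1 Analysis of FDO

FDO [1, Algorithm 1] takes the items in deadline order and offers each one to every opportunity that meets its deadline. An item that fits is inserted. Otherwise, FDO selects items whose removal would make room, and replaces them only if the new item contributes more than they do together. The contribution of an assignment is the utility with it minus the utility without it.

***Theorem 1.*** For every $m$, there is an instance with $m$ opportunities on which the output $x$ of FDO satisfies $\mathrm{OPT}/\mathcal U(x)>m/2$.

*Proof*: Let $Q=2^{m-1}+1$ and $w_j=\langle j,1/2,Q\rangle$. Take one item $d_1$ of size $Q$, followed by $mQ$ items of size 1. Set $t_i=m+i$, so that no deadline is binding.

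FDO first puts $d_1$ into all $m$ opportunities, filling them. Each copy contributes $Q2^{-m}>1/2$. A unit item would contribute $1/2$, so it never replaces a copy of $d_1$. Hence $\mathcal U(x)=Q(1-2^{-m})<Q$. Assigning a separate group of $Q$ unit items to each opportunity gives utility $mQ/2$. ■

For $m=4$, FDO obtains $135/16$ while utility $18$ is feasible, a ratio of $32/15>2$. This instance also locates the error. The argument in [1, Eqs. 10–13] bounds the optimum by the output of FDO enlarged by one extra item per opportunity. Here such an enlargement has utility at most $135/16+2<18$.

### 3.2 The Basic Solution

We choose a whole load at a time. Give item $d_i$ at opportunity $w_j$ the weight

$$g_{ij}(x)=s_ip_j\prod_{k\ne j}(1-p_kx_{ik}),$$

and write $g_j(x)=(g_{1j}(x),\dots,g_{nj}(x))$. On $[0,1]^{n\times m}$, two facts follow directly from the formulas.

- **(A)** Adding a vector $z$ to column $j$ changes $\mathcal U(x)$ by exactly $g_j(x)\cdot z$.
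- **(B)** The weights are nonnegative and do not increase when entries of $x$ increase.

Finding a load of large weight is a knapsack problem. We use the classical interval-partitioning method [6].

***Lemma 1.*** Suppose that we are given at most $n$ items with positive sizes and real weights, a capacity $q\ge0$, and $\varepsilon\in(0,1]$. Let $G$ be the largest weight of a set that fits. In $O(n^2/\varepsilon)$ time one can find a set of positive-weight items that fits and has weight at least $(1-\varepsilon)G$.

*Proof*: Discard the items of nonpositive weight, put $K=\lceil n/\varepsilon\rceil$, and start a list with the empty set. For each item in turn, add to the list every extension of a listed set by this item that fits. Then cut $[0,M]$ into $K$ equal intervals, where $M\le G$ is the largest listed weight. Among the sets with weights in the same interval, keep only one of least size. (If $M=0$, the list is just the empty set.)

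Let $O$ be optimal, and let $O_i$ be its part among the first $i$ items. By induction, after $i$ steps some listed set has size at most that of $O_i$ and falls short of its weight by at most $iG/K$. Indeed, this set has room for the next item if that item lies in $O$, and pruning adds no size and loses at most $G/K$ in weight. The best final set therefore has weight at least $G-nG/K\ge(1-\varepsilon)G$. With sets stored by back-pointers, each step takes $O(K)$ time. ■

### 3.3 The Detailed Algorithm

Each opportunity selects a load twice, and each selection counts one half. At the end it keeps the better of its two loads.

**Algorithm 1** Two-Pass Offloading

1. Set $x=0$.
2. For $h=1,2$, make the following *pass* over $j=1,\dots,m$:
   - find a load $a_j^h$ for $w_j$ by applying Lemma 1 to the items with $t_i\ge\tau_j$, with weights $g_j(x)$ and $\varepsilon=1/6$;
   - set $x_j\leftarrow x_j+\frac12a_j^h$.
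3. For $j=1,\dots,m$, replace $x_j$ by whichever of $a_j^1,a_j^2$ has the larger inner product with the current $g_j(x)$.
4. Return $x$.

All entries stay in $[0,1]$. Each final column is a load, so the output is a solution. The algorithm makes $2m$ knapsack calls of cost $O(n^2)$ and computes $3m$ weight vectors at cost $O(mn)$ each. The total time is $O(mn(m+n))$, which is within the bound $O(m^2n^2)$ of [1].

### 3.4 Example

Take the instance of Theorem 1 with $m=4$ and $Q=9$, and suppose for illustration that the knapsack calls return best loads. Say that $w_1$ selects $d_1$, which has weight $9/2$. The weight of $d_1$ elsewhere drops to $27/8$, whereas nine unused unit items have weight $9/2$. Thus $w_2,w_3,w_4$ select disjoint groups of nine unit items. The same four loads are again best in the second pass. If they are repeated, the output has utility $18$.

### 3.5 Performance Analysis

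***Theorem 2.*** On every instance, Algorithm 1 returns a solution $x$ with $\mathcal U(x)\ge\frac{145}{289}\mathrm{OPT}$. In particular, whenever $\mathrm{OPT}>0$,

$$\frac{\mathrm{OPT}}{\mathcal U(x)}<2.$$

*Proof*: Let $o$ be an optimal solution, and consider a pass that starts at the matrix $y$ and ends at $z$. By $\rho_i(o)\le1$ and the union bound,

$$\rho_i(o)-\rho_i(z)\le(1-\rho_i(z))\,\rho_i(o)\le(1-\rho_i(z))\sum_jp_jo_{ij}.$$

Multiply by $s_i$ and sum over $i$. Since $s_ip_j(1-\rho_i(z))\le g_{ij}(z)$, we get

$$\mathrm{OPT}-\mathcal U(z)\le\sum_j g_j(z)\cdot o_j.\tag{1}$$

When the pass reaches $w_j$, the load $o_j$ is a candidate, and by (B) its weight is at least $g_j(z)\cdot o_j$. By Lemma 1 and (A), this step gains at least $\frac12\cdot\frac56\,g_j(z)\cdot o_j$. Summing over $j$ and using (1) gives

$$\mathcal U(z)-\mathcal U(y)\ge\tfrac5{12}\big(\mathrm{OPT}-\mathcal U(z)\big),$$

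that is,

$$\mathrm{OPT}-\mathcal U(z)\le\tfrac{12}{17}\big(\mathrm{OPT}-\mathcal U(y)\big).$$

The utility starts at 0, so after two passes it is at least $\big(1-\frac{144}{289}\big)\mathrm{OPT}=\frac{145}{289}\mathrm{OPT}$.

Step 3 moves each column from the midpoint of two loads to the better endpoint. By (A), this does not decrease the utility. ■

## 4 Online Data Offloading

### 4.1 The Basic Idea

In the online problem, the user learns at time $\tau_j$ whether $w_j$ is available and, if it is, sends a load immediately. An *outcome* is the set of available opportunities. For a given outcome, let $\mathrm{ALG}$ be the total size of the items sent, and let $\mathrm{OPT}_N$ be the largest total attainable with advance knowledge of that outcome.

The algorithm NDO of [1] runs the insertion and replacement rule on the unsent, unexpired items at each available opportunity, with sizes as contributions. The claim in [1, Theorem 4] is that $\mathrm{OPT}_N<2\,\mathrm{ALG}$.

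For $k\ge3$, take sizes $k+1,k,k,k+2$, deadlines $1,2,3,4$, and opportunities $\langle1,1,2k\rangle$ and $\langle4,1,k+2\rangle$. At $w_1$, NDO inserts $d_1$, rejects $d_2$ and $d_3$, and replaces $d_1$ by $d_4$. Nothing remains for $w_2$. The optimum sends $d_2,d_3$ at $w_1$ and $d_4$ at $w_2$. The ratio is $(3k+2)/(k+2)$, which exceeds 2 and tends to 3.

The natural repair is the locally greedy rule [7]: at each available opportunity, send a largest load of unsent items.

### 4.2 Performance Analysis

***Theorem 3.*** (a) Let $0\le\varepsilon<1$. If each load of unsent items is chosen with at least $1-\varepsilon$ times the largest possible size, then $\mathrm{OPT}_N\le\big(1+\frac1{1-\varepsilon}\big)\mathrm{ALG}$ on every outcome.

(b) For every deterministic online algorithm, there are an instance and an outcome with $\mathrm{OPT}_N>0$ and $\mathrm{OPT}_N\ge2\,\mathrm{ALG}$.

*Proof*: (a) Write $s(\cdot)$ for total size. Let $A_j$ and $O_j$ be the loads that the algorithm and the optimum send at an available $w_j$, and let $A=\bigcup_jA_j$. The set $O_j\setminus A$ was a candidate at $w_j$. Therefore

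$$\mathrm{OPT}_N\le s(A)+\sum_js(O_j\setminus A)\le s(A)+\sum_j\frac{s(A_j)}{1-\varepsilon},$$

and $\sum_js(A_j)=s(A)=\mathrm{ALG}$.

(b) Let $w_1=\langle1,1/2,5\rangle$. For $i=1,\dots,4$, let $d_i=\langle i,i+1\rangle$ and $w_{i+1}=\langle i+1,1/2,i\rangle$. Then $w_{i+1}$ can carry $d_i$ and no other item.

Make $w_1$ available, and let $Z$ be the load that the algorithm sends there. Afterwards make $w_{i+1}$ available exactly when $d_i\in Z$. The algorithm can send no new item, so $\mathrm{ALG}=s(Z)$.

With foresight, one can send $Z$ later and use $w_1$ for a disjoint nonempty load of size at least $s(Z)$. Take $\{d_2,d_3\}$ if $d_4\in Z$, take $\{d_1,d_4\}$ if $Z=\{d_2,d_3\}$, and take $\{d_4\}$ otherwise. ■

For $\varepsilon>0$, Lemma 1 implements (a) in $O(mn^2/\varepsilon)$ time. The case $\varepsilon=0$ gives ratio 2 but uses exact subset-sum solutions, so we claim no polynomial time bound for it.

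## 5 Extension

### 5.1 The Extended Problem

Now let $w_j$ have its own unit cost $c_j$, below the cellular unit cost $C$, and put $b_j=C-c_j>0$. An item is sent at the first available opportunity assigned to it. Define

$$R_{ij}(x)=\prod_{k<j}(1-p_kx_{ik}),\qquad \mathcal C(x)=\sum_{i,j}s_ib_jp_jx_{ij}R_{ij}(x).$$

The goal is to maximize the expected saving $\mathcal C$ [1, Eq. 27]. When all costs are equal, the algorithm HDO of [1] coincides with FDO. Thus Theorem 1 also refutes [1, Theorem 5].

The proof of Theorem 2 does not carry over, since an early, expensive assignment can lower $\mathcal C$. We therefore work backwards in time. We have $\mathcal C(x)=\sum_is_iv_{i1}(x)$, where $v_{i,m+1}(x)=0$ and

$$v_{ij}(x)=v_{i,j+1}(x)+p_jx_{ij}\big(b_j-v_{i,j+1}(x)\big).\tag{2}$$

### 5.2 The Seeded Algorithm

Call a solution with exactly one nonzero entry a *seed*, and set $\varepsilon=1/(mn)$.

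**Algorithm 2** Seeded Backward Offloading

1. For each seed $e$, start from $x=e$ and do the following for $j=m,\dots,1$:
   - compute the weights $\gamma_{ij}=s_ip_jR_{ij}(e)\big(b_j-v_{i,j+1}(x)\big)$;
   - apply Lemma 1 to the items with $t_i\ge\tau_j$ and $e_{ij}=0$, using the capacity of $w_j$ left free by $e$;
   - add the resulting set to column $j$.
2. Return the best solution found, or $0$ if there is no seed.

There are at most $mn$ seeds, each with $m$ knapsack calls of cost $O(mn^3)$. The total time is $O(m^3n^4)$, which exceeds the bound stated for HDO.

### 5.3 Performance Analysis

***Theorem 4.*** Suppose that $c_j<C$ for all $j$, and let $o$ maximize $\mathcal C$. Algorithm 2 returns a solution $x$ with $\mathcal C(o)\le\big(2-\frac1{mn}\big)\mathcal C(x)$.

*Proof*: We may assume $o\ne0$. Since $\mathcal C(o)\le\sum_{i,j}s_ib_jp_jo_{ij}$, some seed $e\le o$ has $\mathcal C(e)\ge\varepsilon\,\mathcal C(o)$. It suffices to consider the solution $x$ grown from this seed.

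By (2), the differences $\delta_{ij}=v_{ij}(o)-v_{ij}(x)$ satisfy

$$\delta_{ij}=(1-p_jo_{ij})\,\delta_{i,j+1}+p_j(o_{ij}-x_{ij})\big(b_j-v_{i,j+1}(x)\big).$$

Unrolling this recurrence gives

$$\mathcal C(o)-\mathcal C(x)=\sum_{i,j}s_ip_jR_{ij}(o)(o_{ij}-x_{ij})\big(b_j-v_{i,j+1}(x)\big).\tag{3}$$

If $x_{ij}>o_{ij}$, the item was chosen by Lemma 1, so $\gamma_{ij}>0$ and its term in (3) is nonpositive. If $o_{ij}>x_{ij}$, then $e_{ij}=0$, and the term is at most $\max(\gamma_{ij},0)$ because $0\le R_{ij}(o)\le R_{ij}(e)$.

Hence (3) is at most $\sum_jG_j$, where $G_j$ is the weight of the set $\{d_i:o_{ij}=1,\ e_{ij}=0,\ \gamma_{ij}>0\}$. This set is a candidate at step $j$. At that step, the earlier columns still equal those of $e$ and the later columns are final. So $\mathcal C$ increases by exactly the weight of the chosen set, which is at least $(1-\varepsilon)G_j$. Therefore

$$(1-\varepsilon)\big(\mathcal C(o)-\mathcal C(x)\big)\le\mathcal C(x)-\mathcal C(e)\le\mathcal C(x)-\varepsilon\,\mathcal C(o),$$

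which rearranges to $\mathcal C(o)\le(2-\varepsilon)\mathcal C(x)$. ■

## 6 Related Work

Choosing one load per opportunity to maximize $\mathcal U$ is a case of monotone submodular maximization over a partition matroid. The relevant earlier proofs fall into two groups.

The first group makes one integral greedy choice per part. Fisher, Nemhauser and Wolsey [7] proved ratio 2 for this rule. Chekuri and Kumar [8] and Cohen, Katzir and Raz [9] gave related arguments for coverage and assignment problems. These proofs are very short, but they do not give the strict bound. Here they yield $2+\varepsilon$ in polynomial time, or a non-strict 2 if NP-hard knapsack problems are solved exactly. Theorem 3(a) is this standard argument. Deng and Hou [10] prove a similar online bound in another offloading model.

The second group approaches the better ratio $e/(e-1)$. Calinescu et al. [4] discretize a continuous greedy process and round its result. Ganz Rozenman et al. [5] avoid both steps by analyzing a Poisson process of swaps, which gives a guarantee in expectation. The closest algorithm to ours is TabularGreedy, due to Golovin, Krause and Streeter [2]. Algorithm 1 is its two-color case, with approximate greedy choices and with the final random choice replaced by the method of conditional expectations. For $k$ colors, their analysis guarantees the fraction $1-(1-1/k)^k-\binom m2/k$ of the optimum, so it needs order $m^2$ passes to exceed $1/2$.

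We avoid that error term by comparing each step with the weights at the *end* of its pass. This idea comes from the accelerated continuous greedy analysis of Badanidiyuru and Vondrák [3]. For the present objective, two passes then suffice, (1) follows from a union bound, and rounding is a choice between two endpoints. No sampling, matroid exchange, discretization estimate or stochastic process is needed.

Section 5 combines two other familiar devices. Guessing a seed is partial enumeration, as in Sahni [11], and (3) is a finite-horizon form of the performance-difference identity of Kakade and Langford [12].

## 7 Conclusion

The three ratio theorems of [1] are false for the algorithms given there. The main guarantee, a deterministic offline ratio below 2 in $O(m^2n^2)$ time, holds once FDO is replaced by two greedy passes, because each pass shrinks the gap to the optimum to at most $12/17$ of its value. The heterogeneous-cost guarantee can be restored with a larger polynomial running time. In the deterministic online setting, a bound valid on every outcome cannot be strictly below 2.
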